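# Data Recovery and Subspace Clustering from Quantized Measurements by Reduction to Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Subspace clustering has a detailed theory under additive Gaussian noise, while the guarantees for quantized measurements mostly bound a recovery error. This paper reduces the quantized problem to the Gaussian one. Suppose the data lie in an incoherent subspace of $\mathbb R^m$ of dimension up to $m/\mathrm{polylog}\,m$. A polynomial-time algorithm converts their quantized measurements, even single bits with unobserved dither, into the data plus white Gaussian noise, up to any inverse polynomial error in distribution. The noise variance is optimal up to a factor $1+\epsilon$, and the condition on the subspace is optimal up to the power of the logarithm. Classical Gaussian approximations stop near dimension $\sqrt m$. With polynomially many columns, the subspace may be unknown and the measurements corrupted. As one consequence, a fixed number of subspaces with Gaussian coefficients can be clustered from quantized data in polynomial time, with the Bayes error of the corresponding Gaussian model.**

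***Index Terms*—quantization, union of subspaces, subspace clustering, comparison of experiments.**

## I. Introduction

Ratings, low-resolution images and privacy-protected sensor readings take only a few values per entry. When the underlying matrix has low rank, it can still be estimated accurately [2]–[4]. Wang, Wang and Xiong [1] considered columns drawn from a union of $d$-dimensional subspaces of $\mathbb R^m$, and asked whether they can be both recovered and clustered. They bounded the root mean square error of a nonconvex estimator by $\mathcal O(\sqrt{d/m})$, under an assumption on its output. Their clustering guarantee assumes that the recovered matrix already has the correct partition.

Without quantization, there are many clustering methods with guarantees under Gaussian noise [5]–[7]. A bound on the size of the recovery error does not give access to these guarantees. For example, take two orthogonal subspaces with independent Gaussian coefficients of variance $d^{-1/3}$. Under Gaussian noise of constant variance, comparing the lengths of the two projections identifies the subspace as $d\to\infty$. Yet the energy $d^{2/3}$ of a column is smaller than its recovery bound, which has order $d$. Clustering depends on the *distribution* of the error.

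This paper controls that distribution. We turn quantized measurements of a column $x$ into a sample from $\mathcal N(x,\sigma_*^2I)$, where $1/\sigma_*^2$ is arbitrarily close to the smallest Fisher information of the quantizer. Any estimator, test or clustering rule for Gaussian noise can then be applied to the output. The conversion uses no model for the coefficients and no separation between the subspaces.

The difficulty is the dimension $r$ of the span. Linearizing the quantizer around a preliminary estimate leaves errors of order $r/m$ in each of $m$ entries. Their total energy $r^2/m$ diverges once $r\gg\sqrt m$. We instead run a stochastic gradient chain on the likelihood. Rare repair steps make the Gaussian law centered at $x$ invariant, up to an exponentially small error. The repairs need a second Gaussian sample centered at $x$, but they depend on it only weakly. One chain can therefore supply the next, starting from pure noise.

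Section II states the model and discusses earlier work. Section III treats a known span and shows that its conditions are nearly optimal. Section IV treats unknown subspaces, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Related Work

### A. Mathematical model

We use the observation model of [1]. The columns of $L^*\in\mathbb R^{m\times n}$ lie in subspaces $S_1,\dots,S_p$. A fixed matrix $E^*$ contains the corruptions, and $X^*=L^*+E^*$ satisfies $\|X^*\|_\infty\le\alpha$. Each entry receives independent, unobserved noise with known distribution function $\Phi$. It is then quantized with known boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$, where $K\ge2$. Thus the labels $Y_{ij}$ are independent, and
$$\mathbb P(Y_{ij}=y)=f_y(X^*_{ij}),\qquad f_y(t)=\Phi(\omega_y-t)-\Phi(\omega_{y-1}-t).$$

**Assumption 1:** On an open interval containing $[-\alpha,\alpha]$, each $f_y$ is positive and real analytic, and $(\log f_y)''<0$.

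This holds for Gaussian and logistic noise, with any boundaries and any $\alpha$. Fix $\epsilon\in(0,1)$ and define
$$\mathcal I(t)=\sum_y\frac{f_y'(t)^2}{f_y(t)}=-\sum_yf_y(t)(\log f_y)''(t),\qquad \mathcal I_*=\min_{|t|\le\alpha}\mathcal I(t),\qquad \sigma_*^2=\frac{1+\epsilon}{\mathcal I_*}.$$

The *leverage* of a subspace $T$ with orthogonal projector $P$ is $\lambda(T)=\max_iP_{ii}$. It equals $\dim(T)/m$ times the usual coherence.

Constants $C$, and those implicit in $\mathcal O(\cdot)$, depend only on $(f_y)$, $\alpha$ and $\epsilon$. We assume that $m$ exceeds such a constant. Running times count real arithmetic operations, evaluations of $\Phi$ and its derivatives, and standard random draws. We write KL for relative entropy and TV for total variation distance.

**(P1)** *Can one efficiently compute from $Y$ a matrix $Z$ that is distributed nearly as $L^*+\sigma_*G$, where $G$ has independent standard Gaussian entries?*

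### B. Applications of the reduction

Suppose that $\mathrm{KL}(Z\,\|\,L^*+\sigma_*G)\le\mathsf K$. Guarantees then transfer in three standard ways.

- **Rules for individual columns.** By superadditivity and Pinsker's inequality, the columns have average TV error at most $\sqrt{\mathsf K/2n}$.
- **High-probability guarantees.** A failure event of Gaussian probability $e^{-t}$ has probability at most $(\mathsf K+\log2)/t$ under $Z$.
- **Robust methods.** By Talagrand's inequality [21], one can write $Z=L^*+\sigma_*G+R$ with $\mathbb E\|R\|_F^2\le2\sigma_*^2\mathsf K$.

### C. Related work

Davenport et al. [2] showed that one-bit and unquantized matrix completion have comparable minimax Frobenius risks at constant signal-to-noise ratio. Specific tasks have been treated directly from one-bit data, including two-component clustering [8] and covariance estimation [9]. Our comparison covers all decision rules at once. Structure is essential for this, since for a single entry unobserved dither cannot make the error independent of the input [10].

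The closest results come from Le Cam's theory. Grama and Nussbaum [11] proved Gaussian equivalence for nonparametric generalized linear models of smoothness above $1/2$. Carter [12] bounded the distance between an $r$-cell multinomial experiment with $m$ trials and a Gaussian experiment by $\mathcal O(r\log r/\sqrt m)$. The condition $r^2/m\to0$ also appears in Portnoy's analysis of maximum likelihood [13]. Bias reduction passes this barrier for individual smooth functionals in Gaussian models [14].

The comparisons in [11], [12] are two-sided and lose no variance. Ours is one-sided and loses a factor $1+\epsilon$. In exchange, it controls the joint law in nearly linear dimension, for every subspace of small leverage. We know of no earlier result of this kind.

Several ingredients have precedents. Efficient changes of measure, Gaussian splitting and signed kernels appear in [15], [16]. Langevin steps that compensate for gradient variance appear in [17]. Removing Gaussian measurement error by adding imaginary noise follows Stefanski [18]. Section IV uses the idea of greedy low-rank minimization [19].

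## III. Reduction to Gaussian Noise and Subspace Clustering

This section concerns one column $x\in[-\alpha,\alpha]^m$, with labels $Y_1,\dots,Y_m$. Fix an integer $\ell$ and a known subspace $T$, with projector $P$, such that
$$20\log m\le\ell\le m^{1/20},\qquad \lambda(T)\le\ell^{-20}.\tag{1}$$
Set
$$c=\frac{\mathcal I_*}{1+\epsilon/3},\quad \tau=\ell^3,\quad v=\ell^{-14},\quad \theta=\ell^{-19},\quad v'=\frac v{1+cv},\quad v_1=\frac{v'}\ell .$$

Choose a small $a>0$ and smooth functions $\psi_y$ and $b>0$ on $\mathbb R$ such that
$$\psi_y=(\log f_y)',\qquad b^2=\mathcal I-c\qquad\text{on }[-\alpha-2a,\alpha+2a].$$
Extend them so that $\psi_y'$ and $b$ are constant near $\pm\infty$, and $-\beta\le\psi_y'\le-\gamma<0$ everywhere. We may assume $\kappa:=\gamma/\beta\le1/2$.

The basic operation is
$$\mathrm{Step}(y,s,t)=\begin{cases}s+v\psi_y(s)+vb(s)\,\mathcal N(0,1)&\text{with probability }1-\theta,\\ \mathcal R(t)&\text{with probability }\theta.\end{cases}\tag{2}$$
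The random repair map $\mathcal R$ is constructed in Lemma 1. That lemma shows that (2) uses one label to raise the precision of a Gaussian estimate from $1/v$ to $1/v+c$.

Let $\Pi$ be the projection onto the centered ball of radius $C_0\sqrt m$, for a large constant $C_0$. In Algorithm 1, $k=\lceil4m\ell/(\gamma\tau)\rceil$, so that $\ell k=\mathcal O(m/\ell)$.

---

**Algorithm 1** Conversion of one column

**Pass**$(B,u,w)$. Start with $R=\emptyset$. For each row $i$ of the list $B$, do the following. At the end, return $u$ and $z_B$.

1. Set $s=u_i+\mathcal N(0,v-\tau P_{ii})$.
2. Set $s'=\mathrm{Step}(Y_i,s,w_i+\zeta_i)$, where $\zeta_i$ is drawn only in the repair branch. In that branch, add $i$ to $R$ and draw $\zeta_i$, given its predecessors, so that $\zeta_R\sim\mathcal N(0,v_1I-\tau P_{RR})$. If this matrix is not positive semidefinite, set $\zeta_i=0$.
3. Draw $g\sim\mathcal N(0,1/c-v')$. Set $z_i=s'+g$ and $u\leftarrow u+\frac\tau v(s'-cvg-s)Pe_i$.

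**Pilot**$(B)$. Divide the $\ell k$ rows of $B$ into $\ell$ consecutive blocks of size $k$, and draw $w\sim\mathcal N(0,\tau P)$. For each block, draw a fresh $u\sim\mathcal N(0,\tau P)$ and replace $w$ by the vector $u$ returned by Pass(block, $u,w$). Return $\Pi w$.

**Main.**

1. Order the rows at random. Run Pilot on the first $\ell k$ rows and on the next $\ell k$ rows, obtaining $w^1$ and $w^2$. Let $U$ be these $2\ell k$ rows and $V$ the others.
2. Obtain $z_V$ from Pass$(V,w^1,w^2)$.
3. Let $A:\mathbb R^V\to T$ be the least-squares fitting map. If $\|P_{UU}\|>\ell^{-1/2}$, use $A=0$ instead.
4. Return $Z=A\,\Pi z_V+\mathcal N(0,\sigma_*^2I-AA^T/c)$.

---

For the analysis, define
$$\bar\psi_i(t)=\sum_yf_y(x_i)\psi_y(t),\qquad \mathcal L_x(\nu)=\sum_i\int_{\nu_i}^{x_i}\bar\psi_i(t)\,dt.$$
Since $\bar\psi_i(x_i)=0$, the function $\mathcal L_x$ has minimum zero at $x$. Its Hessian lies between $\gamma I$ and $\beta I$. Let $\mu$ minimize it over $T$, and put $h=x-\mu$ and $\rho=-\nabla\mathcal L_x(\mu)$. Then
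$$\rho\perp T,\qquad \rho_i\in[\gamma,\beta]\cdot h_i,\qquad \|h\|^2\le\kappa^{-1}\mathrm{dist}(x,T)^2.\tag{3}$$

**Theorem 1.** *Under Assumption 1 and (1), for every $x\in[-\alpha,\alpha]^m$ and $x'\in\mathbb R^m$, the output of Algorithm 1 satisfies*
$$\mathrm{KL}\big(Z\,\|\,\mathcal N(x',\sigma_*^2I)\big)\le C\big(\mathrm{dist}(x,T)^2+\|x-x'\|^2+e^{-\ell/4}\big).\tag{4}$$
*In particular, if $x\in T$, then $Z$ is within TV distance $Ce^{-\ell/8}$ of $\mathcal N(x,\sigma_*^2I)$. The running time is polynomial in $m$ and $e^\ell$.*

*Proof:* Given the row order, the two pilots are independent of each other and of $Y_V$. Lemma 4 couples them to independent vectors $w^{1\star},w^{2\star}\sim\mathcal N(\mu,\tau P)$.

Consider a reference run of the last Pass with inputs $w^{1\star}+h$ and $w^{2\star}+h$, using the same labels and random draws. By Lemma 2, its output $z_V^\circ$ is within TV distance $2me^{-\ell}$ of $z_V^\star\sim\mathcal N(x_V,I/c)$.

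Compare the two runs using Lemma 3. In (14), bound $2\rho_i\delta_i$ by $\frac\gamma2\delta_i^2+Ch_i^2$, and sum over the steps. Together with Lemma 4, this gives
$$\sum_{i\in V}\mathbb E\delta_i^2\le C(\|h\|^2+e^{-\ell/4}),$$
where $\delta_i$ is evaluated when row $i$ is processed. Since $z_i-z_i^\circ=\delta_i-h_i+vD$, (13) gives the same bound for $\mathbb E\|z_V-z_V^\circ\|^2$. Fact (b) of the Appendix then yields
$$\mathbb E\|\Pi z_V-z_V^\star\|^2\le C(\|h\|^2+e^{-\ell/4}).\tag{5}$$

We have $\|A\|^2\le(1-\ell^{-1/2})^{-1}$, so the covariance added in the last step is at least $\epsilon I/(3\mathcal I_*)$. Adding this noise to $x'+A(z_V^\star-x_V)$ gives exactly $\mathcal N(x',\sigma_*^2I)$. By joint convexity of KL, the left side of (4) is therefore at most
$$C\,\mathbb E\|A(\Pi z_V-z_V^\star)+Ax_V-x'\|^2.$$
When $\|P_{UU}\|\le\ell^{-1/2}$, we have $Ax_V=x-h+Ah_V$. By Fact (a), the other case has probability at most $me^{-\ell}$, and in that case $\|x'\|^2\le2\alpha^2m+2\|x-x'\|^2$. Now (3) and (5) imply (4).

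The map $\mathcal R$ is defined by integrals in a bounded number of variables. Quadrature and bisection evaluate it to accuracy $e^{-\ell}$ in time $e^{\mathcal O(\ell)}$. This changes $D$ by at most $e^{-\ell}/v$, which the error terms absorb. ■

Three features of Theorem 1 deserve comment.

(1) *Dimension.* With $\ell=\mathcal O(\log m)$, the error is any desired inverse polynomial, and $\dim T$ can be $m/\mathrm{polylog}\,m$.

(2) *Data recovery.* For $x\in T$, the estimate $PZ$ has error law $\mathcal N(0,\sigma_*^2P)$ up to that error. This provides simultaneous confidence statements for all entries.

(3) *Cost of quantization.* For Gaussian dither of variance $\sigma^2$, the quantized experiment lies between the Gaussian experiments with variances $\sigma^2$ and $\sigma_*^2$. For the sign quantizer, $1/\mathcal I_*\to\pi\sigma^2/2$ as $\alpha\to0$.

The variance and the leverage condition cannot be substantially improved.

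**Proposition 1.** *Fix $\varsigma>0$, and consider randomized maps from $Y$ to $\mathcal N(x,\varsigma^2I)$ whose TV error tends to zero uniformly on $T\cap[-\alpha,\alpha]^m$.*

*(i) If $T$ consists of the constant vectors, such maps require $\varsigma^2\ge1/\mathcal I_*$.*

*(ii) If $K=2$, there are subspaces of leverage $\mathcal O_\varsigma(1/\log m)$ for which no such maps exist.*

*Proof:* (i) Let $t$ minimize $\mathcal I$ on $[-\alpha,\alpha]$. Compare the constant vectors with values $t$ and $t\pm m^{-1/2}$, choosing the sign so that both are admissible. Their Hellinger affinities tend to $e^{-\mathcal I_*/8}$ after quantization and equal $e^{-1/(8\varsigma^2)}$ under Gaussian noise. Processing cannot decrease affinity.

(ii) Let $T$ consist of the vectors that are constant on each of $\lfloor m/q\rfloor$ disjoint blocks of $q$ rows, and zero elsewhere. Then $\lambda(T)=1/q$. The law of a quantized block with value $t$ is a polynomial of degree at most $q$ in $f_1(t)$.

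Hence the laws at $q+2$ equally spaced points of $[0,\alpha]$ are linearly dependent. The positive and negative parts of a dependence give two disjointly supported priors with identical quantized laws. By Parseval's identity, their characteristic functions differ by at least $(q+2)^{-1/2}$ at some frequency of modulus at most $\pi(q+1)/\alpha$. After convolution with $\mathcal N(0,\varsigma^2/q)$, their TV distance is therefore at least $e^{-C_\varsigma q}$.

Take $q=\lfloor\log m/(4C_\varsigma)\rfloor$ and draw the blocks independently. The two quantized laws coincide, while the TV distance between the two Gaussian-noise laws tends to one. ■

Clustering requires only pairwise comparisons, so Theorem 1 also applies to unions of full rank. Let a column have label $j$ with probability $\mathsf w_j$, followed by an arbitrary law on $S_j\cap[-\alpha,\alpha]^m$. Let $\mathrm{err}_Q$ be the Bayes error of predicting its label from $Y$. Let $\mathrm{err}_G$ be the Bayes error from $\mathcal N(x,\sigma_*^2I)$.

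**Corollary 1.** *If every $S_j+S_{j'}$ satisfies (1), then $\mathrm{err}_Q\le(p-1)\,\mathrm{err}_G+Cpe^{-\ell/8}$.*

*Proof:* For each pair, run Algorithm 1 with $T=S_j+S_{j'}$ and apply the Gaussian Bayes test. Return a label that wins all its comparisons, if there is one. Let $F_j$ be the class densities under Gaussian noise. The error is at most
$$\sum_{j<j'}\int\min(\mathsf w_jF_j,\mathsf w_{j'}F_{j'})+Cpe^{-\ell/8}.$$
Pointwise, the sum of minima is at most $(p-1)(\sum_j\mathsf w_jF_j-\max_j\mathsf w_jF_j)$. ■

## IV. Reduction Algorithm for Unknown Subspaces

By (4), the distance from a column to the estimated span must tend to zero *without normalization*. The bounds of [1], [3], [4] allow a squared distance of order $d$ or $r$ per column, however many columns there are. We remove this bias using the pilots of Algorithm 1.

Set
$$\ell=\lceil20\log(mn)\rceil,\qquad\lambda_*=\ell^{-21},\qquad N=\lceil m^{1/3}n^{2/3}/\ell\rceil,$$
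and let
$$\mathcal C(\bar\lambda)=\{Q:0\preceq Q\preceq I,\ Q_{ii}\le\bar\lambda\text{ for all }i\}.$$
The small constant $\eta\le1/2$ and the integer $t_0$ below depend only on $\kappa$.

---

**Algorithm 2** Conversion of a matrix

**Update**$(T,\bar\lambda)$.

1. Select $N$ unused columns at random. For each one, compute $w^1,w^2$ and $V$ as in Algorithm 1. Split $V$ into $V_1$ and $V_2$ by fair coins.
2. For $o\in\{1,2\}$ and $i\in V_o$, draw $s=w_i^o+\mathcal N(0,v-\tau P_{ii})$ and $t=w_i^o+\mathcal N(0,v_1-\tau P_{ii})$. Set
$$\xi_i^o=\frac{\mathrm{Step}(Y_i,s,t)-s}v,\qquad \hat M^o=w^o+\frac2\beta\sum_{i\in V_o}\xi_i^oe_i.$$
3. Let $\hat Q$ maximize $\sum\langle\hat M^1,Q\hat M^2\rangle$ over $\mathcal C(\bar\lambda)$, where the sum is over the selected columns.
4. Return the span of the eigenvectors of $\hat Q$ with eigenvalue at least $\eta$.

**Main.** Start with $T=\{0\}$ and repeat the following two steps $\ell$ times.

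1. For $t=1,\dots,t_0$, set $T\leftarrow\mathrm{Update}(T,\lambda_*\eta^{-2t})$.
2. Set $T\leftarrow\mathrm{Update}(T,\lambda_*)$.

Apply Algorithm 1 to every unused column. Replace each used column by $\mathcal N(0,\sigma_*^2I)$.

---

**Theorem 2.** *Suppose Assumption 1 holds, and the columns of $L^*$ lie in an unknown subspace $T^*\ne\{0\}$ with $\lambda(T^*)\le\lambda_*$. Algorithm 2 runs in time $\mathrm{poly}(m,n)$, and*
$$\mathrm{KL}(Z\,\|\,L^*+\sigma_*G)\le C\big(\|E^*\|_F^2+m^{4/3}n^{2/3}\big).\tag{6}$$

The error per column thus vanishes if $n\gg m^4$ and $\|E^*\|_F^2=o(n)$. Larger corruptions pass through as a perturbation of comparable energy. The algorithm does not need to know $p$, $d$ or the rank.

*Proof:* The updates use $\mathcal O(m^{1/3}n^{2/3})$ columns. If this exceeds $n$, returning pure noise satisfies (6).

Each update returns a projector $P'\preceq\hat Q/\eta$, whose leverage is at most $\bar\lambda/\eta$. Every subspace encountered therefore has leverage at most $\lambda_*\eta^{-2t_0-1}\le\ell^{-20}$. Also $m\ge1/\lambda(T^*)\ge\ell^{21}$, so (1) holds throughout.

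Condition on the history before an update, and let $\mathcal J$ be the set of unused columns. For a family of vectors, write $\|h\|_{\mathcal J}^2=n^{-1}\sum_{j\in\mathcal J}\|h_j\|^2$. Define
$$\mathcal F(T)=\frac1n\sum_{j\in\mathcal J}\min_{\nu\in T}\mathcal L_{x_j}(\nu),\qquad \mathcal E=\frac{\|E^*\|_F^2}n+m^{4/3}n^{-1/3}.$$
For each column, put $M=\mu+\rho/\beta$. Smoothness gives
$$\mathcal L_x(\nu)\le\mathcal L_x(\mu)-\frac{\|\rho\|^2}{2\beta}+\frac\beta2\|\nu-M\|^2.$$
Write $\varrho=\|\rho\|_{\mathcal J}/\beta$, and let $T'$ be the updated subspace. The last inequality and strong convexity imply
$$\mathcal F(T')\le\mathcal F(T)-\frac\beta2\big(\varrho^2-\|(I-P')M\|_{\mathcal J}^2\big),\qquad \mathcal F(T)\le\frac{\beta\varrho^2}{2\kappa}.\tag{7}$$

*Updates in step 1.* We construct a good feasible matrix. Let $P^*$ project onto $T^*$, set $S=(1-\kappa)P+\kappa P^*$, and let $Q$ be the spectral projector of $S$ on $[\eta,1]$. Before update $t$, we have $\lambda(T)\le\lambda_*\eta^{1-2t}$. Since $Q\preceq S/\eta$, the matrix $Q$ is feasible.

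For a column, let $x^*=P^*x$ and $\nu=(1-\kappa)\mu+\kappa x^*$. Direct expansion gives
$$(I-S)\nu=\kappa(1-\kappa)(P^*-P)(x^*-\mu).$$
Moreover, $\|(I-Q)P^*\|^2\le\eta/\kappa$ and $\|(I-Q)P\|^2\le\eta/(1-\kappa)$. Since $I-S\succeq(1-\eta)I$ on the range of $I-Q$, it follows that
$$\|(I-Q)\nu\|\le2\sqrt\eta\,\|x^*-\mu\|.$$
Next, $M-\nu=(\rho/\beta-\kappa h)+\kappa(x-x^*)$. By (3), $|\rho_i/\beta-\kappa h_i|\le(1-\kappa)|\rho_i|/\beta$ and $\|h\|_{\mathcal J}\le\varrho/\kappa$. Therefore
$$\|(I-Q)M\|_{\mathcal J}\le(1-\kappa+2\sqrt\eta/\kappa)\varrho+C\sqrt{\mathcal E}.$$
For small $\eta$ and large $\ell$, Lemma 5 now gives
$$\|(I-P')M\|_{\mathcal J}\le(1-\kappa/2)\varrho+C(\sqrt{\mathcal E}+\Xi).$$
The expected square of the right side is at most $(1-\kappa/2)\varrho^2+C\mathcal E$. By (7),
$$\mathbb E\mathcal F(T')\le(1-\kappa^2/2)\mathcal F(T)+C\mathcal E.\tag{8}$$

*Update in step 2.* Here $P^*$ is feasible, and $\|M-x\|\le\|h\|$. Lemma 5, (7) and the bound $\|h\|_{\mathcal J}^2\le2\mathcal F(T)/\gamma$ give
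$$\mathbb E\mathcal F(T')\le(1+16/\kappa)\mathcal F(T)+C\mathcal E.\tag{9}$$

Choose $t_0$ such that $(1+16/\kappa)(1-\kappa^2/2)^{t_0}\le1/e$. Removing used columns only decreases $\mathcal F$, and initially $\mathcal F\le Cm$. After $\ell$ repetitions, (8) and (9) yield
$$\mathbb E\sum_{j\in\mathcal J}\mathrm{dist}(x_j,T)^2\le Cn\mathcal E.$$

Given the updates, the output columns are independent. Apply (4) to each unused column, with $x'=L_j^*$. Each used column contributes at most $C(m+\|E_j^*\|^2)$. Additivity and convexity of KL prove (6). It suffices to solve the semidefinite programs to accuracy $e^{-\ell}$, which takes polynomial time. ■

As an application, let the columns be independent, with law $\mathcal N(0,\Sigma_j)$ with probability $\mathsf w_j$. Here $\Sigma_j$ has range $S_j$ and diagonal entries at most $\alpha^2/(6\log mn)$. This scaling ensures that $\|L^*\|_\infty\le\alpha$ with probability at least $1-2(mn)^{-2}$. Let $F_j=\mathcal N(0,\Sigma_j+\sigma_*^2I)$.

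**Corollary 2.** *Fix $p$. Suppose that $E^*=0$ and $\lambda(S_1+\dots+S_p)\le\lambda_*$. Suppose also that the weights, and the pairwise TV distances between the $F_j$, are at least $\epsilon_1$. If $n\ge\mathrm{poly}_p(m/\epsilon_1)$, a polynomial-time algorithm clusters the columns from $Y$ with expected error fraction at most $\mathrm{err}_G+\epsilon_1$, up to relabeling.*

*Proof:* Moitra and Valiant [7] proved the following for fixed $p$. If the weights and pairwise TV distances of a Gaussian mixture are at least $\epsilon_2$, then each weight, and each component in TV, can be estimated to accuracy $\epsilon_2$ with probability $1-\epsilon_2$. The time and the sample size $n_0$ are polynomial in $m/\epsilon_2$. Taking $\epsilon_2$ to be a small multiple of $\epsilon_1/p$, the plug-in classifier has error at most $\mathrm{err}_G+\epsilon_1/2$.

Train this classifier on the first $n_0$ columns of $Z$. The reference law in (6) is a product over columns, and the model and Algorithm 2 are exchangeable. Superadditivity and Pinsker's inequality show that any $n_0+1$ columns, together with their labels, have TV error
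$$\mathcal O\big((n_0m^{4/3}n^{-1/3})^{1/2}+(mn)^{-2}\big).$$
For polynomially large $n$, this error and the training fraction $n_0/n$ sum to at most $\epsilon_1/2$. ■

## V. Conclusion and Discussions

For data in a subspace of small leverage, quantized measurements are at least as informative as Gaussian measurements of variance $(1+\epsilon)/\mathcal I_*$. The conversion is efficient, so the clustering and recovery theory for Gaussian noise applies to quantized data.

The results have three limitations. They require small leverage, which the recovery bound of [1] does not. For unions of full rank we obtain only Corollary 1, which uses known subspaces. Finally, the logarithmic exponents and the condition $n\gg m^4$ are not optimized, so the results are asymptotic and we claim no practical performance.

## Appendix

### A. Lemmas used in the proof of Theorem 1

We use two facts.

**(a)** Let $R$ contain each row independently with probability at most $\theta_0$, or be a uniform subset of a fixed size at most $\theta_0m$. The matrix Chernoff bounds [20] give
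$$\mathbb P(\|P_{RR}\|\ge t)\le me^{-t/\lambda(T)}\qquad(t\ge8\theta_0).$$

**(b)** Let $W^\star$ be Gaussian, with $\mathbb E\|W^\star\|^2\le Cm$ and covariance at most $\tau I$. Suppose $W^\circ$ is within TV distance $Cm^2e^{-\ell}$ of it, and let $\mathcal G$ be an event with $\mathbb P(\mathcal G^c)\le me^{-\ell}$. Then, for any $W$, a maximal coupling of $W^\circ$ and $W^\star$ gives
$$\mathbb E\|\Pi W-W^\star\|^2\le\mathbb E[\|W-W^\circ\|^2;\mathcal G]+e^{-\ell/4}.$$
Indeed, $\Pi$ is a contraction. Outside an event of probability $Cm^2e^{-\ell}$, the event $\mathcal G$ holds and $W^\circ=W^\star=\Pi W^\star$. By Cauchy–Schwarz, the exceptional event contributes at most $Cm^2e^{-\ell/2}$. We take these couplings conditionally on the row order.

**Lemma 1.** *There is a random map $\mathcal R$, every realization of which is 2-Lipschitz, with $\mathbb E(\mathcal R(t)-t)^2\le Cv$ and the following property. Let $|x|\le\alpha$, $s\sim\mathcal N(x,v)$ and $t\sim\mathcal N(x,v_1)$. Let $Y$ have law $f_\cdot(x)$, independently of $(s,t)$. Then $\mathrm{Step}(Y,s,t)$ is within TV distance $e^{-\ell}$ of $\mathcal N(x,v')$. The variables $s$ and $t$ may be dependent.*

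*Proof:* Let $\varphi_v$ be the density of $\mathcal N(0,v)$, and let $\pi_y(\xi;s)$ be that of $\mathcal N(\psi_y(s),b(s)^2)$.

*Error of the first branch.* The first branch of (2) has density
$$q_x(z)=\sum_yf_y(x)\int\varphi_v(z-v\xi-x)\,\pi_y(\xi;z-v\xi)\,d\xi.$$
This is analytic in $x$ in a complex neighborhood of $J=[-\alpha-a,\alpha+a]$. Put $\Delta=x-z$. Since $1/v'=1/v+c$, we have $q_x(z)=\varphi_{v'}(z-x)\Gamma(z,\Delta,v)$, where
$$\Gamma=\frac{e^{c\Delta^2/2}}{\sqrt{1+cv}}\sum_yf_y(z+\Delta)\int e^{-\Delta\xi-v\xi^2/2}\pi_y(\xi;z-v\xi)\,d\xi.$$
For $z$ near $J$, small complex $\Delta$ and small $v\ge0$, the integrand and its derivatives of any fixed order are bounded by $Ce^{-\xi^2/C}$. Hence $\Gamma$ is smooth there, with bounded derivatives.

At $v=0$, the integral equals $\exp(-\Delta\psi_y(z)+\Delta^2b(z)^2/2)$. Evaluating all functions at $z$, we obtain
$$\Gamma(z,\Delta,0)=1+\frac{\Delta^2}2\Big(c+b^2+\sum_yf_y\psi_y'\Big)+\mathcal O(|\Delta|^3)=1+\mathcal O(|\Delta|^3),$$
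$$\partial_v\Gamma(z,0,0)=-\frac c2-\frac{\mathcal I+b^2}2-\sum_yf_y\psi_y'=0.$$
These cancellations hold identically in $z$. Therefore
$$|\Gamma-1|\le C(|\Delta|^3+v|\Delta|+v^2),\qquad|\partial_z\Gamma|\le C(|\Delta|^3+v).\tag{10}$$

*Estimating the error from $t$.* Let $F(x,z)=q_x(z)-\varphi_{v'}(z-x)$. Draw $\omega\sim\mathcal N(0,v_1)$, and set $g_0=4\sqrt{v\ell}$. For $t\in J$, define the real function
$$H(t,z)=\mathbb E\big[F(t+\mathrm i\omega,z);\,|\omega|\le2\sqrt{v'}\big].$$
In this range, $|F(t+\mathrm i\omega,z)|\le C(q_t(z)+\varphi_{v'}(z-t))$ and $\int F\,dz=0$. Both densities give mass $\mathcal O(e^{-2\ell})$ to $|z-t|>g_0$. Thus
$$\int H(t,z)\,dz=0,\qquad\int_{|z-t|>g_0}|H(t,z)|\,dz\le Ce^{-2\ell}.\tag{11}$$
If $t\sim\mathcal N(x,v_1)$, then $t+\mathrm i\omega$ is rotationally symmetric about $x$. It leaves the disc of radius $2\sqrt{v'}$ with probability $e^{-2\ell}$. The mean value property on that disc gives
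$$\big\|\mathbb E[H(t,\cdot);t\in J]-F(x,\cdot)\big\|_1\le Ce^{-2\ell}.\tag{12}$$

*The repair map.* Let $v_2=v'-v_1$. For $t\in J$, set
$$\chi(t,g)=-\frac{1-\theta}\theta\,\frac{H(t,t+g)}{\varphi_{v_2}(g)}\,\mathbf 1_{|g|\le g_0},$$
and extend $\chi$ by clipping $t$ to $J$. We have
$$F(t+\mathrm i\omega,t+g)=\varphi_{v'}(g-\mathrm i\omega)\big(\Gamma(t+g,\mathrm i\omega-g,v)-1\big).$$
In the relevant range, $|\varphi_{v'}(g-\mathrm i\omega)|\le C\varphi_{v_2}(g)$. So (10) implies
$$|\chi|\le C(v\ell)^{3/2}/\theta=C\ell^{-1/2},\qquad|\partial_t\chi|\le Cv/\theta=C\ell^5.$$
By (11), $\bar\chi(t)=\int\chi(t,g)\varphi_{v_2}(g)\,dg$ is $\mathcal O(e^{-2\ell}/\theta)$. Hence $\varphi_{v_2}(1+\chi-\bar\chi)$ is a probability density between $\varphi_{v_2}/2$ and $2\varphi_{v_2}$. Let $K_t$ be its distribution function, and define $\mathcal R(t)=t+K_t^{-1}(\mathsf U)$, with $\mathsf U$ uniform on $(0,1)$.

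The second moment bound is immediate. Integrating over the smaller tail gives $|\partial_tK_t(g)|\le C\ell^5\sqrt v\,\varphi_{v_2}(g)$. Thus $K_t^{-1}(\mathsf U)$ is $C\ell^{-2}$-Lipschitz in $t$.

Finally, (11) and (12) show that, for $t\sim\mathcal N(x,v_1)$, the density of $\mathcal R(t)$ is
$$\varphi_{v'}(z-x)-\frac{1-\theta}\theta F(x,z)$$
up to $L^1$ error $Ce^{-2\ell}/\theta$. Mixing it with $q_x$ as in (2) cancels $F$. ■

**Lemma 2.** *Fix $B$. Let $u,w\sim\mathcal N(x,\tau P)$ be independent of each other and of $Y_B$. The output $(u,z_B)$ of Pass is within TV distance $2me^{-\ell}$ of $\mathcal N(x,\tau P)\otimes\mathcal N(x_B,I/c)$. This does not require $x\in T$.*

*Proof:* By Fact (a) with $t=8\theta$, we have $\tau P_{RR}\preceq v_1I$ except with probability $me^{-8\ell}$. Given such an $R$, the variables $w_i+\zeta_i$, $i\in R$, are independent with laws $\mathcal N(x_i,v_1)$. At this cost in TV, we may replace them by fresh independent variables.

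Suppose that, before row $i$, the state and the earlier outputs have the claimed product law. Then $s\sim\mathcal N(x_i,v)$ and $\mathrm{Cov}(u,s)=\tau Pe_i$. Hence $u-\frac\tau vsPe_i$ and the earlier outputs are independent of $s$, and thus of $s'$.

By Lemma 1, at cost $e^{-\ell}$ we may take $s'\sim\mathcal N(x_i,v')$. The Gaussian variables $s'+g$ and $s'-cvg$ have variances $1/c$ and $v$, and covariance zero. The second replaces $s$ and restores the law of $u$. The first is a new independent output. Induction completes the proof. ■

Next, compare two runs of Pass that share all labels and random draws. Mark the reference run by $\circ$, and write
$$u=u^\circ-h+\delta,\qquad w=w^\circ-h+\delta',\qquad\delta\in T.$$
At row $i$, put
$$D=\frac{(s'-s)-(s'^\circ-s^\circ)}v,\qquad\Theta=\min(1,|s^\circ-x_i|),\qquad\Lambda=|h_i|+|\delta_i|+|\delta_i'|.$$
The next value of $\delta$ is $\delta^+=\delta+\tau DPe_i$. Let $\mathbb E_i$ denote expectation given the past, the row $i$ and $s$.

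**Lemma 3.** *For some $\gamma_i\in[\gamma,\beta]$,*
$$\mathbb E_iD=\rho_i-\gamma_i\delta_i+\mathcal O(\Theta|h_i|+\ell^{-5}\Lambda),\qquad\mathbb E_iD^2\le C\ell^9\Lambda^2.\tag{13}$$
*Consequently,*
$$\mathbb E_i\|\delta^+\|^2\le\|\delta\|^2+\tau\big[-\gamma\delta_i^2+2\rho_i\delta_i+C\Theta^2h_i^2+C\ell^{-5}(h_i^2+\delta_i'^2)\big].\tag{14}$$

*Proof:* In the repair branch, $|D|\le3\Lambda/v$. Its contributions to the two moments are $\mathcal O(\ell^{-5}\Lambda)$ and $\mathcal O(\ell^9\Lambda^2)$.

In the first branch, the second moment of $D$ is at most $C\Lambda^2$. Its mean is
$$\big[\bar\psi_i(s^\circ-h_i+\delta_i)-\bar\psi_i(s^\circ-h_i)\big]+\big[\bar\psi_i(s^\circ-h_i)-\bar\psi_i(s^\circ)\big].$$
The first bracket is $-\gamma_i\delta_i$. The second equals $\rho_i$ when $s^\circ=x_i$. In general it differs from $\rho_i$ by at most $C\Theta|h_i|$, because $\bar\psi_i'$ and $\bar\psi_i''$ are bounded. This proves (13).

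For (14), expand
$$\|\delta^+\|^2=\|\delta\|^2+2\tau D\delta_i+\tau^2P_{ii}D^2,$$
and use $\tau P_{ii}\le\ell^{-17}$ and Young's inequality. ■

**Lemma 4.** *Run Pilot on a uniformly random list of distinct rows. Its output $w$ can be coupled to a vector $w^\star$, whose law given the row order is $\mathcal N(\mu,\tau P)$, so that*
$$\mathbb E\|w-w^\star\|^2\le C\|h\|^2/\ell+Ce^{-\ell/4}.$$

*Proof:* Define the reference run by adding $x$ to every draw from $\mathcal N(0,\tau P)$. By Lemma 2, given the row order, each of its states is within TV distance $2m\ell e^{-\ell}$ of $\mathcal N(x,\tau P)$. In particular, $\mathbb E[\Theta^2h_i^2]\le2v\|h\|^2/m$ at every step. Each Pass starts with $\delta=-\mu$, and $\|\mu\|^2\le Cm$.

Let $U_t$ be the rows this pilot has used before step $t$. Define the decreasing events $\mathcal G_t=\{\|P_{U_tU_t}\|\le1/2\}$. By Fact (a), they fail with probability at most $me^{-\ell}$. On $\mathcal G_t$, the orthogonality $\rho\perp\delta$ gives
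$$\sum_{i\notin U_t}(-\gamma\delta_i^2+2\rho_i\delta_i)\le-\frac\gamma2\|\delta\|^2+2\|\rho_{U_t}\|\|\delta\|\le-\frac\gamma4\|\delta\|^2+\frac4\gamma\|\rho_{U_t}\|^2.$$
Also $\mathbb E\|\rho_{U_t}\|^2\le C\|h\|^2/\ell$.

Let $a_t=\mathbb E[\|\delta\|^2;\mathcal G_t]$. Let $a'$ be its value at the end of the preceding Pass, with $a'=\|\mu\|^2$ for the first Pass. Averaging (14) over the next row gives
$$a_{t+1}\le\Big(1-\frac{\gamma\tau}{4m}\Big)a_t+\frac{C\tau}{m\ell}(\|h\|^2+a').$$
After the $k$ steps of a Pass, this is at most $Cme^{-\ell}+C(\|h\|^2+a')/\ell$. After $\ell$ passes, it is at most $Cme^{-\ell}+C\|h\|^2/\ell$. Apply Fact (b) with $W^\circ=w^\circ-h$. ■

### B. Lemma used in the proof of Theorem 2

**Lemma 5.** *Consider an update with $\bar\lambda\le\ell^{-20}$, and let $\phi(Q)=\|(I-Q)^{1/2}M\|_{\mathcal J}$. Then*
$$\sqrt{1-\eta}\,\|(I-P')M\|_{\mathcal J}\le\min_{Q\in\mathcal C(\bar\lambda)}\phi(Q)+C\ell^{-1/2}\|h\|_{\mathcal J}+\Xi,$$
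*where $\mathbb E\Xi^2\le Cm^{4/3}n^{-1/3}$.*

*Proof:* Fix a column. Let bars denote expectations given its row order. For $i\in V$, define $\bar\xi_i^o$ as though $i\in V_o$, and set $\bar\xi_i^o=0$ on $U$. Then $\bar M^o=\bar w^o+\bar\xi^o/\beta$.

Couple $w^o$ to $w^\star$ by Lemma 4. If $\xi_i^o$ were computed from $w^\star+h$, its mean would be $\mathcal O(e^{-\ell/2}/v)$, by Lemma 1 and Cauchy–Schwarz. The difference between the two computations is $D$, with $\delta=\delta'=w^o-w^\star$. Hence, given the order, (13) implies
$$|\bar\xi_i^o-\rho_i|\le C\big(\mathbb E|\delta_i|+\ell^{-5}|h_i|+e^{-\ell/2}/v\big)\qquad(i\in V).$$
Since $\mathbb E\|\rho_U\|^2\le C\|h\|^2/\ell$, we obtain
$$\mathbb E\|\bar M^o-M\|^2+\mathbb E\|\bar\xi^o-\rho\|^2\le C\|h\|^2/\ell+Ce^{-\ell/4}.\tag{15}$$

Given the order and the coins, $\hat M^1$ and $\hat M^2$ are independent. Each has second moment at most $Cm$, since $\|w^o\|\le C_0\sqrt m$ and $\mathbb E[(\xi_i^o)^2\mid w^o]\le C(1+(w_i^o)^2)$. Averaging over the coins gives
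$$\mathbb E[\hat M^1(\hat M^2)^T\mid\text{order}]=\bar M^1(\bar M^2)^T-\beta^{-2}\mathrm{diag}(\bar\xi_i^1\bar\xi_i^2).\tag{16}$$

Let $\hat\Sigma=\frac{|\mathcal J|}{nN}\sum\hat M^1(\hat M^2)^T$, summed over the selected columns. Sampling without replacement gives $\mathbb E\|\hat\Sigma-\mathbb E\hat\Sigma\|_F\le Cm/\sqrt N$. Define
$$\varepsilon_1^2=C\|h\|_{\mathcal J}^2/\ell+Ce^{-\ell/4},\qquad\varepsilon_2^2=\sqrt{\bar\lambda m}\,\|\hat\Sigma-\mathbb E\hat\Sigma\|_F.$$

Every feasible $Q$ has $Q_{ii}\le\bar\lambda$ and $\|Q\|_F\le\sqrt{\bar\lambda m}$. Put $c_0=n^{-1}\sum_{j\in\mathcal J}\mathbb E\langle\bar M_j^1,\bar M_j^2\rangle$. By (15), (16) and Cauchy–Schwarz,
$$\big|c_0-\mathrm{tr}(Q\hat\Sigma)-\phi(Q)^2\big|\le2\varepsilon_1\phi(Q)+2\varepsilon_1^2+\varepsilon_2^2.$$
The optimality of $\hat Q$ therefore implies $\phi(\hat Q)\le\phi(Q)+4\varepsilon_1+2\varepsilon_2$ for every feasible $Q$.

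Finally, $(1-\eta)(I-P')\preceq I-\hat Q$. Take $\Xi=2\varepsilon_2+Ce^{-\ell/8}$. The choice of $N$ gives
$$\mathbb E\varepsilon_2^2\le C\ell^{-10}m^{3/2}N^{-1/2}\le Cm^{4/3}n^{-1/3}.\qquad■$$
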